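# Lower bounds on the train time-headway under arbitrary junction rules in a metro line system with two branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds what can be gained by changing the junction rule in the model of Schanzenbächer et al. for a metro line with a central part and two branches. The fleet is fixed, and the minimum travel and separation times are positive constants. That model alternates between the branches, whereas we allow any routing, merge order and holding, periodic or not. We prove that no rule guarantees a shorter interval between entries into each branch than alternation with the best distribution of trains. This optimum is explicit. It is twice the best average central headway of the alternating dynamics, for which the published eight-phase formula is in general only an upper bound. The minimum of that formula solves a different problem: it is the best guaranteed central headway over all rules serving the branches equally, provided that each branch takes at least that headway to run. On average headway, such rules can beat alternation, but by a factor of at most $1+1/(2\nu)$. Here $\nu$ is the least of the numbers of trains, of empty segments and of segments per branch. For every even $\nu$, we give a line on which the factor is $1+1/(2\nu+1)$.

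## I. Introduction and Literature review

The operator of a metro line with a junction decides which branch each train takes and which train goes first at the merge. A common choice is to alternate at both points, which is called the one-over-two rule. We ask whether another rule could give a better service with the same trains and signaling.

Schanzenbächer, Farhi, Christoforou, Leurent and Gabriel [1] extended the Max-plus model of [2] to a line operated under this rule. They give a formula for the average headway, with eight traffic phases. It depends on the number $m$ of trains and on the difference $\Delta$ between the numbers of trains on the branches. They also note that each $m$ has a best $\Delta$. Later works add passenger demand [3] and feedback control [4], [5], and keep alternation in the steady state. To our knowledge, the best $\Delta$ has not been compared with all other ways of operating the junction.

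We make this comparison for three criteria.

- For the longest interval between entries into a branch, alternation is exactly optimal on every line (Theorem 3). This is the main result.
- For the longest interval on the central part, alternation is exactly optimal among rules serving the branches equally, if each branch is at least one headway long. The optimum is the minimum of the formula of [1] (Theorem 4).
- For the average headway with equal service, alternation is not always optimal. We find the largest possible gain up to a second-order term (Theorem 5).

These comparisons need the exact average headway of the alternating dynamics, which can be smaller than the formula of [1] (Theorem 2).

Related optimality questions have been studied in other models. Borndörfer and Liebchen [6] show that periodic timetables are optimal for vehicle costs over long horizons. Van Lieshout et al. [7] show that round-robin dispatching reaches target headways given enough vehicles. Chen, Hung and Rossmanith [8] prove that cyclic patrols minimize the longest time between visits in a finite metric. Here trains block one another, so that too many trains are also harmful. We use three classical ideas: Little's law [9], the averaging argument for juggling sequences [10], and the duality and reversibility of networks with blocking [11], [12].

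Section II recalls a Max-plus tool, Section III defines the model, Section IV treats alternation, and Section V proves the bounds.

## II. Review on Max-plus linear inequalities

A Max-plus inequality $y\ge A\otimes y$ is a finite system of constraints $y_b\ge y_a+w$. Its graph has an arc of weight $w$ from $a$ to $b$ for each constraint.

**Theorem 1** (see [13, Ch. 3]). *The system has a real solution if and only if its graph has no elementary cycle of positive weight.*

## III. Train dynamics under an arbitrary junction rule

The central part, $u=0$, leads from the merge to the divergence. The branches, $u=1,2$, lead from the divergence back to the merge. Segment $j$ of a part lies between its nodes $j-1$ and $j$, and holds at most one train. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $n_u\ge1$ | number of segments of part $u$ |
| $m\ge1$ | number of trains |
| $\bar m=n_0+n_1+n_2-m\ge1$ | number of empty segments |
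| $t_{(u,j)}>0,\ s_{(u,j)}>0$ | minimum travel and separation times |
| $T_u,\ S_u$ | their sums over part $u$ |
| $L_u,\ \bar L_u$ | $T_0+T_u$ and $S_0+S_u$, for $u=1,2$ |
| $W_1,\ W_2$ | $S_1+T_2$ and $S_2+T_1$ |
| $c_{(u,j)}$ | $t_{(u,j)}+s_{(u,j)}$ |
| $c,\ c',\ c''$ | $\max_j c_{(0,j)}$, $\ c_{(0,1)}$ and $c_{(0,n_0)}$ |
| $h_{\min}$ | the maximum of $c$ and of all $c_{(u,j)}/2$ with $u=1,2$ |

### A. Train dynamics out of the junction

A *run* is one passage of a train over a part. Let $x^k_{(u,j)}$ be the time at which run $k$ of part $u$ leaves node $j$. For $1\le j\le n_u$ we require

$$x^k_{(u,j)}\ge x^k_{(u,j-1)}+t_{(u,j)},\qquad x^{k+1}_{(u,j-1)}\ge x^k_{(u,j)}+s_{(u,j)}.\tag{1}$$

These are the two constraints of [1], with the initial train positions absorbed into the indices. Trains may be held arbitrarily. Combining the two constraints gives

$$x^{k+1}_{(u,i)}\ge x^k_{(u,i)}+c_{(u,j)}\qquad\text{for } i\in\{j-1,j\}.\tag{2}$$

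Write $M_k=x^k_{(0,0)}$ and $D_k=x^k_{(0,n_0)}$ for the times at the merge and at the divergence. Write $E^i_u=x^i_{(u,0)}$ and $X^i_u=x^i_{(u,n_u)}$ for the entry and exit times of branch $u$. Chaining (1) and (2) gives, for $r\in\{0,1\}$,

$$X^i_u\ge E^i_u+T_u,\qquad E_u^{i+n_u}\ge X^i_u+S_u,\tag{3}$$

$$D_{k+r}\ge M_k+T_0+rc,\qquad M_{k+n_0+r}\ge D_k+S_0+rc,\tag{4}$$

$$M_{k+1}\ge M_k+c',\qquad D_{k+1}\ge D_k+c'',\tag{5}$$

$$D_{k-n_0}\le x^k_{(0,j)}\le D_k,\qquad E^i_u\le x^i_{(u,j)}\le E_u^{i+n_u}.\tag{6}$$

### B. Train dynamics on the divergence and on the merge

Central run $k$ comes from branch $\beta_k$ and goes to branch $\alpha_k$. The words $\alpha$ and $\beta$ are arbitrary, except that both letters occur infinitely often in each. Let $A_u(k)$ and $R_u(k)$ be integer counters that increase by one at $k$ when $\alpha_k=u$ and when $\beta_k=u$, respectively. The parts are joined by

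$$E_u^{A_u(k)}=D_k\ \text{ if }\alpha_k=u,\qquad X_u^{R_u(k)}=M_k\ \text{ if }\beta_k=u.\tag{7}$$

Put

$$N_u(k)=A_u(k)-R_u(k),\qquad \bar N_u(k)=n_u+R_u(k+n_0)-A_u(k).$$

When the last divergence had index $k$ and the last merge had index $l$, the central part holds $l-k$ trains and branch $u$ holds $A_u(k)-R_u(l)$. A fleet of $m$ trains therefore means

$$N_1+N_2=m,\qquad\text{or equivalently}\qquad \bar N_1+\bar N_2=\bar m.\tag{8}$$

An *operation* is a solution of (1), (7) and (8), defined for all sufficiently large indices. Any control law that keeps serving both branches produces one. An operation is *two-sided* if it is defined for all integer indices, with both letters recurring in both directions. It is *balanced* if $A_1(k)/k\to1/2$.

The three criteria are

$$G=\max_{u=1,2}\ \limsup_{i\to\infty}\,(E_u^{i+1}-E_u^i),$$

$$H=\limsup_{k\to\infty}\ \max\{M_{k+1}-M_k,\ D_{k+1}-D_k\},\qquad h_{av}=\liminf_{k\to\infty}\frac{D_k}{k}.$$

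### C. Conservation laws

Suppose run $i$ of branch $u$ starts at $D_k$. Define $\pi(k)$ and $k^+$ by $X_u^i=M_{\pi(k)}$ and $E_u^{i+n_u}=D_{k^+}$. We call $[k,\pi(k))$ the *forward interval* of this run and $[\pi(k)-n_0,k^+)$ its *backward interval*. By (3) and (4),

$$D_{\pi(k)}-D_k\ge L_u,\qquad D_{k^+}-D_{\pi(k)-n_0}\ge\bar L_u,\tag{9}$$

so both intervals are nonempty. Define

$$h^*=\max\Big\{h_{\min},\ \frac{L_1+L_2}{2m},\ \frac{\bar L_1+\bar L_2}{2\bar m}\Big\}.$$

**Lemma 1.**

(a) *Every operation has $0\le N_u\le m$ and $G\ge2h^*$.*

(b) *Every balanced operation has $H\ge h_{av}\ge h^*$.*

(c) *If, in a balanced operation, all late forward intervals of branch $u$ have length at least $\ell_u$, then $\ell_1+\ell_2\le2m$. For backward intervals the bound is $2\bar m$.*

*Proof.* An index $l$ lies in the forward interval of run $i$ exactly when $R_u(l)<i\le A_u(l)$. It lies in the backward interval exactly when $A_u(l)-n_u<i\le R_u(l+n_0)$. Since every interval starts before it ends, $N_u,\bar N_u\ge0$. By (8), each index lies in exactly $m$ forward and $\bar m$ backward intervals.

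Between a fixed index and $K$, branch $u$ has $A_u(K)+O(1)$ complete intervals of each kind. Summing their lengths gives (c). Weighting index $l$ by $D_{l+1}-D_l$ and using (9) gives

$$\sum_{u=1}^2L_uA_u(K)\le mD_K+O(1),\qquad \sum_{u=1}^2\bar L_uA_u(K)\le\bar mD_K+O(1).$$

By (2) and (6), both $c\,(A_1(K)+A_2(K))$ and $c_{(u,j)}A_u(K)$ are at most $D_K+O(1)$.

Suppose that $h>G/2$, or that the operation is balanced and $h>h_{av}$. Then $A_1(K),A_2(K)\ge D_K/(2h)$ for infinitely many $K$. Substituting into the bounds above gives $h\ge h^*$. The inequality $H\ge h_{av}$ is immediate. ∎

### D. Symmetries

The first symmetry exchanges the two branches. The second, *reversal*, maps a two-sided operation to

$$\tilde x^k_{(u,j)}=-x^{\,n_u-j-k}_{(u,j)},\qquad \tilde\alpha_k=\alpha_{-k},\qquad\tilde\beta_k=\beta_{n_0-k},$$

$$\tilde A_u(k)=n_u-1-A_u(-k-1),\qquad \tilde R_u(k)=-1-R_u(n_0-k-1).$$

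Substitution shows that (7) holds, that (1) holds with $t$ and $s$ exchanged, and that $\tilde N_u(k)=\bar N_u(-k-1)$. We obtain an operation with $\bar m$ trains on the line with $t$ and $s$ exchanged. Its intervals between branch entries are the original ones in reverse order.

## IV. Max-plus algebra modeling of the one-over-two rule

For $\Delta\in\mathbb Z$, put

$$p_1=m-\Delta,\quad p_2=m+\Delta,\quad \bar p_u=n_0+2n_u-p_u,\quad q_1=n_1+\Delta,\quad q_2=n_2-\Delta.$$

Let $\eta\in\{0,1\}$ be the common parity of $p_1,p_2$, and let $\bar\eta$ be that of $\bar p_1,\bar p_2$.

An operation is *alternating with parameter $\Delta$* if odd runs go to branch 1, even runs go to branch 2, and $\pi(k)=k+p_{\alpha_k}$. In that case (3) reads

$$M_{k+p_u}\ge D_k+T_u,\qquad D_{k+2n_u}\ge M_{k+p_u}+S_u\qquad(\alpha_k=u).\tag{10}$$

The dynamics of [1] are alternating, with every departure as early as possible. If part $u$ initially holds $m_u$ trains, then $\Delta=m_2-m_1$ and $p_u=m_0+2m_u$. (A few index shifts at the junction differ between Sections III and IV of [1]. We use the reading in which the constraints follow actual trains.)

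With the convention that a fraction with a nonpositive denominator is $+\infty$, the formula of [1, Theorem 2] is

$$\Phi(\Delta)=\max_{u=1,2}\ \max\Big\{h_{\min},\ \frac{L_u}{p_u},\ \frac{\bar L_u}{\bar p_u},\ \frac{W_u}{2q_u}\Big\}.$$

With the same convention, we define

$$\Psi(\Delta)=\max_{u=1,2}\ \max\Big\{h^*,\ \frac{L_u+\eta c}{p_u+\eta},\ \frac{\bar L_u+\bar\eta c}{\bar p_u+\bar\eta},\ \frac{W_u+c'+c''}{2(q_u+1)}\Big\}.$$

**Theorem 2.** *Consider alternating operations with parameter $\Delta$.*

(a) *Each has $h_{av}\ge\Psi(\Delta)$, and none exists if $\Psi(\Delta)=\infty$.*

(b) *For every finite $h\ge\Psi(\Delta)$, there is one of period $2h$ in which all branch headways equal $2h$. For every finite $h\ge\Phi(\Delta)$, there is one in which, moreover, all central headways equal $h$.*

(c) *If $\Psi(\Delta)<\infty$, the earliest-departure dynamics satisfy $D_k/k\to\Psi(\Delta)$.*

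*Proof.* (a) Lemma 1 gives $h_{av}\ge h^*$. For $\alpha_k=u$, (4) and (10) give

$$D_{k+p_u+\eta}\ge D_k+L_u+\eta c,\qquad D_{k+2n_u}\ge D_{k+p_u-n_0-\bar\eta}+\bar L_u+\bar\eta c.$$

For $\alpha_k=1$, we apply (5) and (10) along $D_k,\ D_{k+1},\ M_{k+1+p_2},\ M_{k+2+p_2},\ D_{k+2(q_1+1)}$ and get

$$D_{k+2(q_1+1)}\ge D_k+W_1+c'+c''.$$

Branch 2 is symmetric. In each inequality, the index difference is even and is the corresponding denominator in $\Psi$. It must be positive because $D$ is increasing. Iterating proves (a).

(b) We seek a periodic solution $x^k_{(0,j)}=y_{(j,\,k\bmod2)}+kh$, with period $2h$ on the branches. The constraints form a system as in Theorem 1.

Its central arcs are $(j-1,e)\to(j,e)$, of weight $t_{(0,j)}$, and $(j,e)\to(j-1,e+1)$, of weight $s_{(0,j)}-h$, where $e$ is taken modulo 2. Branch $u$ is a path from $(n_0,u)$ to $(0,u+p_u)$ with arcs in both directions. Its forward weight is $T_u-p_uh$ and its backward weight is $S_u-(2n_u-p_u)h$. Its two-arc cycles weigh $c_{(u,j)}-2h\le0$.

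In a central walk, pair off opposite crossings of each segment. A pair weighs $c_{(0,j)}-h\le c-h\le0$ and changes $e$. Hence central cycles have nonpositive weight, and central walks obey the following bounds.

- From the merge to the divergence, the weight is at most $T_0$. It is at most $T_0+c-h$ if $e$ changes.
- From the divergence to the merge, it is at most $S_0-n_0h$. It is at most $S_0-n_0h+c-h$ if $e$ changes by $n_0+1$ modulo 2.
- Between the two merge vertices, it is at most $c'-h$. Between the two divergence vertices, it is at most $c''-h$.

Every remaining elementary cycle traverses one or both branches completely, each at most once. Its weight is bounded as follows.

| Traversal | Upper bound on the weight |
|---|---|
| only branch $u$, forward | $L_u+\eta c-(p_u+\eta)h$ |
| only branch $u$, backward | $\bar L_u+\bar\eta c-(\bar p_u+\bar\eta)h$ |
| both forward | $L_1+L_2-2mh$ |
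| both backward | $\bar L_1+\bar L_2-2\bar mh$ |
| branch $u$ backward, the other forward | $W_u+c'+c''-2(q_u+1)h$ |

All these bounds are nonpositive when $h\ge\Psi(\Delta)$, so Theorem 1 applies.

To obtain equal central headways, identify $(j,0)$ with $(j,1)$. The graph becomes three two-way paths with common ends. Besides the two-arc cycles of single segments, its elementary cycles weigh $L_u-p_uh$, $\bar L_u-\bar p_uh$ and $W_u-2q_uh$. No cycle is positive when $h\ge\Phi(\Delta)$.

(c) Delay the periodic operation with $h=\Psi(\Delta)$ until it dominates the initial data. By induction on events, it dominates all earliest departures. Together with (a), this gives the limit. ∎

It follows that $\Psi\le\Phi$. The two agree, for example, when $\eta=\bar\eta=0$ and the maximum in $\Phi$ is attained by one of its first three terms.

They differ in general. Take all $t=s=1/2$, $n_0=n_1=2$, $n_2=4$, and a single train starting on the central part. It makes round trips of lengths 2 and 3 in turn. Its average headway is $5/2=\Psi(0)$, whereas $\Phi(0)=3$.

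We write $\Psi^*=\min_\Delta\Psi(\Delta)$ and $\Phi^*=\min_\Delta\Phi(\Delta)$. Both are finite by Theorem 5, whose proof does not use Theorems 3 and 4.

## V. Analytical derivation of the lower bounds

### A. Six conditions on the distribution of the trains

Fix $h\ge h^*$. Then $\Psi(\Delta)\le h$ if and only if, for $u=1,2$,

$$\begin{aligned}
F_u:&\quad L_u\le p_uh+\eta(h-c),\\
B_u:&\quad \bar L_u\le\bar p_uh+\bar\eta(h-c),\\
U_u:&\quad W_u+c'+c''\le2(q_u+1)h.
\end{aligned}$$

Similarly, $\Phi(\Delta)\le h$ is equivalent to the *plain* versions $L_u\le p_uh$, $\bar L_u\le\bar p_uh$ and $W_u\le2q_uh$.

Since $0\le h-c\le h$, each condition holds on a half-line of integers $\Delta$. In both versions, $F_1,B_2,U_2$ are upper bounds on $\Delta$, and $F_2,B_1,U_1$ are lower bounds. A common solution exists if each of the nine pairs of an upper and a lower bound is compatible.

Exchanging the branches exchanges the subscripts. Reversal, with $\Delta$ replaced by $n_2-n_1-\Delta$, exchanges $F_u$ with $B_u$ and $U_1$ with $U_2$. Up to these symmetries there are four pairs:

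$$(F_1,F_2),\qquad(F_1,B_1),\qquad(F_1,U_1),\qquad(U_2,U_1).$$

The *witness* of an incompatible pair is the largest $\Delta$ satisfying its upper bound. The lower bound fails at $\Delta$, and the upper bound fails at $\Delta+1$.

We measure the spare capacity of each part by

$$\sigma_0=\sum_j(h-c_{(0,j)}),\qquad \sigma_u=\sum_j(2h-c_{(u,j)})\quad(u=1,2).$$

All summands are nonnegative, and

$$\begin{aligned}
L_1+\bar L_1&=(n_0+2n_1)h-\sigma_0-\sigma_1,\\
L_1-L_2+W_1&=2n_1h-\sigma_1,\\
W_1+W_2&=2(n_1+n_2)h-\sigma_1-\sigma_2.
\end{aligned}\tag{11}$$

If $F_u$ or $B_u$ fails, so does its plain version. A witness for $(F_1,B_1)$ therefore gives $L_1+\bar L_1>(n_0+2n_1-1)h$. Thus, in either version,

$$(F_1,B_1)\text{ incompatible}\ \Longrightarrow\ \sigma_0+\sigma_1<h.\tag{12}$$

### B. The guaranteed headway on the branches

**Theorem 3.** *Every operation, balanced or not, satisfies $G\ge2\Psi^*$. An alternating operation attains this value at every node of both branches.*

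The idea is that sending two successive trains to one branch requires spare capacity. Apart from the pairs that only count trains or empty segments, two conditions can conflict only when this capacity is missing.

For $h\ge h^*$, put

$$a_u=\Big\lceil\frac{L_u}{2h}\Big\rceil,\qquad a'_u=\Big\lceil\frac{L_u+c}{2h}\Big\rceil-1,\qquad P_u=a_u+a'_u.$$

Then $a'_u\in\{a_u-1,a_u\}$. Condition $F_u$ says $i\ge a_u$ when $p_u=2i$, and $i\ge a'_u$ when $p_u=2i+1$. In both cases it is equivalent to $p_u\ge P_u$. Likewise, $B_u$ is equivalent to $\bar p_u\ge\bar P_u$, where $\bar P_u$ is defined from $\bar L_u$.

**Lemma 2.** *Let $h\ge h^*$, and consider a two-sided operation with $E_u^{i+1}-E_u^i\le2h$ for all $i$ and $u=1,2$.*

(a) *$N_u(k)\ge a'_u$ for all $k$, and $N_u(k)\ge a_u$ if $\alpha_k=u$.*

(b) *If $\alpha_k=2$, then $\Delta=\pi(k)-k-m$ satisfies $U_1$. If $\alpha_k=1$, then $\Delta=m-(\pi(k)-k)$ satisfies $U_2$.*

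(c) *If $\alpha$ contains two consecutive letters $u$, then $\sigma_u\ge2c''$ and $\sigma_0+\sigma_u>h$.*

*Proof.* (a) Run $i=R_u(k)$ of branch $u$ ends by time $M_k$, so $M_k\ge E_u^i+T_u$. By (4),

$$E_u^{A_u(k)+1}\ge D_{k+1}\ge E_u^i+L_u+c.$$

Hence $2h(N_u(k)+1)\ge L_u+c$. If $\alpha_k=u$, then also $E_u^{A_u(k)}=D_k\ge E_u^i+L_u$, so $2hN_u(k)\ge L_u$.

(b) Let $\alpha_k=2$ and $l=\pi(k)$. Since $R_2(l)=A_2(k)$, (8) gives

$$l-k=\sum_{u=1}^2\big(R_u(l)-R_u(k)\big)=m+R_1(l)-A_1(k).$$

So $\Delta=R_1(l)-A_1(k)$. By (3) and (5),

$$D_k\ge E_1^{A_1(k)}+c'',\qquad M_l\ge D_k+T_2,$$

$$X_1^{R_1(l)+1}\ge M_l+c',\qquad E_1^{R_1(l)+1+n_1}\ge X_1^{R_1(l)+1}+S_1.$$

Thus $n_1+\Delta+1$ successive entry intervals of branch 1 last at least $W_1+c'+c''$ in total. This gives $U_1$. The other statement is symmetric.

(c) Let $\alpha_k=\alpha_{k+1}=u$. No train enters the other branch strictly between $D_{k-1}$ and $D_{k+2}$. By (2) and (5),

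$$2h\ge D_{k+2}-D_{k-1}\ge c''+c_{(u,1)}+c''.$$

Hence $\sigma_u\ge2h-c_{(u,1)}\ge2c''$. Adding $\sigma_0\ge h-c''$ gives the second claim. ∎

*Proof of Theorem 3.* Attainment follows from Theorem 2(b). For the lower bound, let $G=2h<\infty$. By Lemma 1, $h\ge h^*$.

We first pass to a two-sided operation. Move the origin to later and later central runs, normalizing each time so that $D_0=0$ and $A_1(0)=A_2(0)=0$. By (5) and $G<\infty$, both letters recur in $\alpha$ with bounded gaps. The same holds in $\beta$, since $0\le N_u\le m$. By (6), each event time with fixed indices stays bounded. A diagonal subsequence therefore converges to a two-sided operation in which every entry interval is at most $2h$.

Both symmetries preserve this property. It remains to show that the four pairs are compatible.

**The pair $(F_1,F_2)$.** Lemma 2(a) gives $m\ge a_1+a'_2$ at an index with $\alpha_k=1$, and $m\ge a'_1+a_2$ at an index with $\alpha_k=2$. Hence $P_1+P_2\le2m$. Since $p_1+p_2=2m$, the pair is compatible.

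**The pair $(F_1,B_1)$.** Suppose it is incompatible. By (12) and Lemma 2(c), $\alpha$ does not contain $11$. When $\alpha_k=1$, Lemma 2(a) for the operation and for its reversal gives

$$N_1(k-1)+N_1(k)\ge P_1,\qquad \bar N_1(k-1)+\bar N_1(k)\ge\bar P_1.$$

Put $w(k)=R_1(k+n_0)-R_1(k)\ge0$, so that $N_1+\bar N_1=n_1+w$. Then

$$P_1+\bar P_1\le2n_1+w(k-1)+w(k).$$

Sum this over the $Z$ indices $k\in[1,K]$ with $\alpha_k=1$. The sets $\{k-1,k\}$ are disjoint, so the terms in $w$ total at most

$$\sum_{k=0}^Kw(k)=n_0\big(R_1(K)-R_1(0)\big)+O(1)=n_0Z+O(1).$$

Letting $K\to\infty$ gives $P_1+\bar P_1\le n_0+2n_1=p_1+\bar p_1$. So the pair is compatible, a contradiction.

**The pair $(F_1,U_1)$.** Suppose it has a witness $\Delta$. There $p_1=P_1$ and $p_2=2m-P_1$, and $F_2$ holds by the first case. Therefore

$$L_1>(p_1-1)h,\qquad L_2\le(p_2+1)h-c,$$

$$W_1>(2n_1+p_2-p_1+2)h-c'-c''.$$

By (11), $\sigma_1<c'+c''-c\le c''$. By Lemma 2(c), $\alpha$ does not contain $11$.

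Take any $l$ with $\beta_l=2$, and write $l=\pi(k)$. The word $\alpha_{k+1}\cdots\alpha_l$ has $A_2(l)-A_2(k)=m-N_1(l)$ letters 2. Each letter 1 in it, unless it is the last letter, is followed by a 2. Hence

$$l-k\le2\big(m-N_1(l)\big)+\mathbf 1_{\{\alpha_l=1\}}.$$

We choose $l$ as follows.

- If some $l$ has $\beta_l=2$ and $\alpha_l=1$, then $N_1(l)=N_1(l-1)+1\ge a'_1+1$. For this $l$, we get $l-k\le2m-2a'_1-1\le p_2$.
- Otherwise $N_1$ never increases. It is at least $a_1$ at arbitrarily large indices, hence everywhere. Any $l$ with $\beta_l=2$ has $\alpha_l=2$, and $l-k\le2m-2a_1\le p_2$.

In both cases $\alpha_k=2$ and $\pi(k)-k-m\le\Delta$. By Lemma 2(b), the lower bound $U_1$ holds at $\Delta$, a contradiction.

**The pair $(U_2,U_1)$.** Suppose it has a witness $\Delta$. Adding the two failed inequalities gives

$$W_1+W_2+2c'+2c''>2(n_1+n_2+1)h.$$

By (11), $\sigma_1+\sigma_2<2c'+2c''-2h\le2c''$. By Lemma 2(c), $\alpha$ alternates, so the operation is balanced. By Lemma 2(b), forward intervals have length at least $m-\Delta$ on branch 1 and at least $m+\Delta+1$ on branch 2. This contradicts Lemma 1(c).

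Some $\Delta$ therefore satisfies all six conditions, and $h\ge\Psi^*$. ∎

### C. The guaranteed headway on the central part

We now restrict attention to balanced operations, since otherwise one could send almost every train to the shorter branch.

**Theorem 4.** *Every balanced operation satisfies $H\ge\min\{\Phi^*,W_1,W_2\}$. If $W_1,W_2\ge\Phi^*$, in particular if $T_1,T_2\ge\Phi^*$, then the least $H$ over balanced operations is exactly $\Phi^*$, and alternation attains it.*

*Proof.* Attainment follows from Theorem 2(b). It suffices to prove $h\ge\Phi^*$ whenever $H<h<\min\{W_1,W_2\}$. For such an $h$, all late increments of $M$ and $D$ are at most $h$, and $h\ge h^*$. Throughout this proof we use the plain conditions.

**Case 1: $\sigma_1,\sigma_2\ge h$.** By (9), late forward and backward intervals of branch $u$ have lengths at least $\lceil L_u/h\rceil$ and $\lceil\bar L_u/h\rceil$. By Lemma 1(c), the pairs $(F_1,F_2)$ and $(B_2,B_1)$ are compatible. No other pair has a witness:

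- For $(F_1,B_1)$, this follows from (12).
- At a witness for $(F_1,U_1)$, we would have $L_1>(p_1-1)h$, $L_2\le p_2h$ and $W_1>(2n_1+p_2-p_1)h$. By (11), this gives $\sigma_1<h$.
- At a witness for $(U_2,U_1)$, we would have $W_1+W_2>2(n_1+n_2-1)h$. This gives $\sigma_1+\sigma_2<2h$.

These three arguments involve only the parameters, so the symmetries cover the remaining pairs.

**Case 2: $\sigma_1<h$**, or symmetrically $\sigma_2<h$. Every segment of branch 1 has $c_{(1,j)}>h$. By (2), $11$ eventually occurs in neither $\alpha$ nor $\beta$. The letter 1 has density $1/2$ in both words, so $22$ has density zero in both. Hence there are arbitrarily long late intervals of indices on which both words alternate.

Take $k$ far from the ends of such an interval, with $\alpha_k=u$. Then $\pi(k)$ is the position of the $N_u(k)$-th letter $u$ of $\beta$ after $k$, and $N_u(k)\le m$.

- If $\alpha=\beta$ on the interval, then $N_u$ is constant and $\pi(k)-k=2N_u$.
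- Otherwise $N_u$ oscillates between two consecutive values, and takes the larger one, $N_u^+$, at $k$. Then $\pi(k)-k=2N_u^+-1$, and $N_1^++N_2^+=m+1$.

In both cases the two displacements sum to $2m$. So (10) holds in the middle of the interval for some $\Delta$, and (9) gives $L_u\le p_uh$ and $\bar L_u\le\bar p_uh$.

For $\alpha_k=1$, (10) also gives $D_k\ge M_{k-2n_1+p_1}+S_1$ and $M_{k-1+p_2}\ge D_{k-1}+T_2$. Hence

$$W_1\le(D_k-D_{k-1})+(M_{k-1+p_2}-M_{k-2n_1+p_1}).$$

Since $W_1>h$, the second bracket is positive. It therefore spans $2q_1-1>0$ increments, and $W_1\le2q_1h$. In the same way $W_2\le2q_2h$. Thus $h\ge\Phi(\Delta)$. ∎

### D. The average headway

**Theorem 5.** *Let $\nu=\min\{m,\bar m,n_1,n_2\}$. On every line,*

$$\Psi^*\le\Big(1+\frac1{2\nu}\Big)h^*,\qquad \Phi^*\le\Big(1+\frac1{2\nu-1}\Big)h^*.$$

*For every even $\nu$, some line has a balanced operation with $\Psi^*/h_{av}=1+1/(2\nu+1)$. For every $\nu\ge2$, some line has a balanced operation with $\Phi^*/h_{av}=1+1/(2\nu-1)$.*

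*Proof.* By the definition of $h^*$, we have $c,c',c''\le h^*$ and

$$L_1+L_2\le2mh^*,\qquad L_1+\bar L_1\le(n_0+2n_1)h^*,\qquad \tfrac12(W_1+W_2)\le(n_1+n_2)h^*,$$

$$L_1+\tfrac12W_1=\tfrac12(L_1+L_2)+\tfrac12(T_1+S_1)\le(m+n_1)h^*.$$

Let $h\ge h^*$, and suppose some pair has a witness $\Delta$. Add its two failed inequalities, with weight $1/2$ for a condition $U_u$. This gives $Q>Nh$, with $Q$ and $N$ as below, where $\eta$ is taken at $\Delta+1$. For the plain conditions, the terms $c,c',c''$ are dropped from $Q$.

| Pair | $Q$ | $N$ | $N$, plain version |
|---|---|---|---|
| $(F_1,F_2)$ | $L_1+L_2+c$ | $2m$ | $2m-1$ |
| $(F_1,B_1)$ | $L_1+\bar L_1$ | $n_0+2n_1-1$ | $n_0+2n_1-1$ |
| $(F_1,U_1)$ | $L_1+\eta c+\frac12(W_1+c'+c'')$ | $m+n_1+\eta$ | $m+n_1-1$ |
| $(U_2,U_1)$ | $\frac12(W_1+W_2)+c'+c''$ | $n_1+n_2+1$ | $n_1+n_2-1$ |

In every case $Q\le(N+1)h^*$, so $h<(1+1/N)h^*$. We have $N\ge2\nu$ in the third column and $N\ge2\nu-1$ in the fourth. The symmetries preserve $\nu$ and $h^*$. Hence no pair has a witness at the respective values of $h$ in the statement, which proves both inequalities.

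For the examples, take all $t=s=1/2$ and $n_0=2$, with $L_1,L_2\ge m$. Run the $m$ trains as a convoy, one time unit apart and without holding. Send the whole convoy to branch 1, then to branch 2, and repeat. The leader returns to the central part at least one unit after the last train entered it. Successive trains are thus at least $t+s=1$ apart on every segment, and (1) holds. This operation is balanced, with $h_{av}=(L_1+L_2)/(2m)$.

- Let $m$ be even, $n_1=2m-2$ and $n_2=2m$. Then $\nu=m$, $L_1=m$, $L_2=m+1$ and $h_{av}=(2m+1)/(2m)$. For $h^*\le h<(m+1)/m$, condition $F_2$ fails at $\Delta=0$ and $F_1$ fails at $\Delta=1$. Direct evaluation gives $\Psi(0)=(m+1)/m$, so this is $\Psi^*$. The ratio is $1+1/(2m+1)$.
- Let $m\ge2$, $n_1=4m-6$ and $n_2=4m-2$. Then $\nu=m$, $L_1=2m-2$, $L_2=2m$ and $h_{av}=h^*=(2m-1)/m$. We have $L_2/p_2\ge2$ for $\Delta\le0$, and $L_1/p_1\ge2$ for $\Delta\ge1$. With the upper bound just proved, $\Phi^*=2$. The ratio is $1+1/(2m-1)$. ∎

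**Corollary 1.** *No balanced operation exceeds the average frequency $1/\Psi^*$ of the best alternation by a factor larger than $1+1/(2\nu)$. None exceeds the best frequency $1/\Phi^*$ given by the formula of [1] by a factor larger than $1+1/(2\nu-1)$. The latter factor is attained for every $\nu\ge2$.*

*Proof.* Combine Theorem 5 with Lemma 1(b). ∎

The first example also shows why Theorem 3 cannot follow from conservation laws alone. With $m=2$, the convoy serves each branch every $5/2$ time units on average, while the best alternation needs $3$. Yet no rule on this line can guarantee an interval below $3$ on both branches.

## VI. Conclusion and future work

In the model of [1], a change of junction rule cannot improve the guaranteed headway on the branches. With equal service and branches at least one headway long, it cannot improve the guaranteed central headway either. With equal service, it can raise the average frequency by at most a fraction $1/(2\nu)$, which is 2% for $\nu=25$.

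For even $\nu$, the largest gain over alternation lies between $1/(2\nu+1)$ and $1/(2\nu)$, and we have not determined its exact value. It also remains open whether serving the branches in a cyclic order gives the best guaranteed branch headway when there are three or more branches.

## References

[1] F. Schanzenbächer, N. Farhi, Z. Christoforou, F. Leurent and G. Gabriel, "A discrete event traffic model explaining the traffic phases of the train dynamics in a metro line system with a junction," *Proc. IEEE Conference on Decision and Control*, pp. 6283–6288, 2017. arXiv:1801.00931.

[2] N. Farhi, C. Nguyen Van Phu, H. Haj-Salem and J.-P. Lebacque, "Traffic modeling and real-time control for metro lines," arXiv:1604.04593, 2016.

[3] F. Schanzenbächer, N. Farhi, F. Leurent and G. Gabriel, "Comprehensive passenger demand-dependent traffic control on a metro line with a junction and a derivation of the traffic phases," arXiv:1811.08347, 2018.

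[4] F. Schanzenbächer, N. Farhi, F. Leurent and G. Gabriel, "Feedback control for metro lines with a junction," *IEEE Transactions on Intelligent Transportation Systems*, 2020.

[5] F. Schanzenbächer, *Max-plus modeling of traffic on passenger railway lines with a junction: fundamental diagram and dynamic control*, PhD thesis, Université Paris-Est, 2020. arXiv:2010.12992.

[6] R. Borndörfer and C. Liebchen, "When periodic timetables are suboptimal," ZIB-Report 07-29, 2007.

[7] R. N. van Lieshout, P. C. Bouman, M. van den Akker and D. Huisman, "A self-organizing policy for vehicle dispatching in public transit systems with multiple lines," Econometric Institute Report EI2020-06, 2020.

[8] L.-H. Chen, L.-J. Hung and P. Rossmanith, "Optimal cyclic patrols for min-max latency," arXiv:2612.46326.

[9] J. D. C. Little, "A proof for the queuing formula: $L=\lambda W$," *Operations Research*, vol. 9, 1961.

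[10] J. Buhler, D. Eisenbud, R. Graham and C. Wright, "Juggling drops and descents," *American Mathematical Monthly*, vol. 101, 1994.

[11] W. J. Gordon and G. F. Newell, "Cyclic queuing systems with restricted length queues," *Operations Research*, vol. 15, 1967.

[12] Y. Dallery, Z. Liu and D. Towsley, "Equivalence, reversibility, symmetry and concavity properties in fork-join queuing networks with blocking," *Journal of the ACM*, vol. 41, 1994.

[13] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity: An Algebra for Discrete Event Systems*, Wiley, 1992.
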